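\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Universal Level Dynamics at a Hard Wall\\ and the Exact $t^{-2/3}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dyson's Brownian motion with a reflecting or logarithmically repelling wall is studied on the scale of individual levels, for every $\beta>0$. Suppose that the external force is Lipschitz and that the initial empirical measure converges in the quadratic Wasserstein distance. We prove that the rescaled levels next to the wall converge to a universal stationary process at every positive time at which the wall is under pressure. For this process, and for the stationary $N$-level Laguerre dynamics at times $1\ll t\ll N^3$, the covariance of two smooth observables $F,G$ of the levels near the wall is $(c_*\beta^{-1}\kappa(F)\kappa(G)+o(1))\,t^{-2/3}$. Here $c_*$ is explicit and $\kappa$ is the response of the mean to a dilation. As an application we treat the lowest level and the conductance. At $\beta=2$ the conductance exponent predicted by Eriksen and Chen is exact, and their amplitude is corrected by an explicit Bessel factor.
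\end{abstract}

\section{Introduction.}

The eigenvalues $0<x_1<\dots<x_N$ of a Laguerre ensemble have the joint distribution
\begin{equation}\label{laguerre}
P_N(dx)\propto\prod_{i<j}(x_j-x_i)^\beta\prod_i x_i^{a\beta}e^{-\beta x_i/2N}\,dx_i .
\end{equation}
We fix $\beta>0$ and $a\ge0$ throughout. In these units the lowest level is of order one, and for $1\ll x\ll N^2$ the density is close to $1/(\pi\sqrt x)$. This singularity is the hard edge. Its limiting point process was found for all $\beta$ by Ram\'irez and Rider \cite{RR}, and was shown to be universal for $\beta\ge1$ and a class of polynomial potentials by Rider and Waters \cite{RW}.

Our subject is the motion of these levels in Dyson's model \cite{Dy}, in which time measures the strength of an external perturbation. In the bulk, parametric correlations were computed hydrodynamically in \cite{Bee} and exactly in \cite{SLA}. Eriksen and Chen \cite{EC} carried the hydrodynamical calculation to the hard edge. They solved the linearized equation with no flux through the origin, and found that conductance correlations decay like $t^{-2/3}$. Their approximation ignores the discreteness of the spectrum, so it leaves two questions. Is the dynamics of the individual levels universal? How do its correlations actually decay?

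The Langevin equation with a wall and an external force $b$ is
\begin{equation}\label{wall}
dx_i=\sqrt{2/\beta}\,dB_i+\Big(\sum_{j\ne i}\frac1{x_i-x_j}+\frac a{x_i}+b(x_i)\Big)dt+\delta_{i1}\,d\ell ,
\end{equation}
where $0\le x_1\le\dots\le x_N$. The nondecreasing process $\ell$ grows only when $x_1=0$, and vanishes if $a>0$. For Lipschitz $b$ there is a unique strong solution, and each singular term is integrable in time \cite{Ce,CL,Le}. For $b=-1/2N$ it is the $P_N$-reversible diffusion whose Dirichlet form is the closure of $\beta^{-1}\int|\nabla h|^2dP_N$ on bounded Lipschitz functions \cite{Ce,ASZ}. We call the stationary solution $X^N$.

Equation \eqref{wall} differs from the Wishart process, whose noise vanishes at the origin and which is determinantal at $\beta=2$ \cite{KT}. We know no such formulas for \eqref{wall}. Its infinite-level version was constructed for $\beta=2$ and $2a\ge1$ by Honda and Osada \cite{HO}. Kawamoto and Osada obtained finite approximations of that process \cite{KO1}. They also gave a general criterion for convergence of reversible dynamics, which assumes locally uniform convergence of the equilibrium correlation functions and uniqueness for the limiting equation \cite{KO2}. Reflection in the mean field equation is discussed in \cite{BLL}. For the bulk and the soft edge see \cite{Ts,AL,HXX}.

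We answer both questions for all $\beta>0$ and $a\ge0$. Theorem \ref{universal} constructs the limit $X$ of $X^N$. It shows that $X$ also appears out of equilibrium, for any Lipschitz force and any initial data converging in Wasserstein distance, whenever the wall is under pressure. Theorem \ref{tail} gives the leading long time term of the correlations of $X$, for smooth functions of the lowest levels and of decaying linear statistics. It also covers $X^N$ for $1\ll t\ll N^3$.

The closest results to Theorem \ref{tail} that we know are the sharp $t^{-d/2}$ laws for diffusive lattice gases \cite{JLQY,GY}. There the amplitude involves the derivative of the mean with respect to the density. At the wall the slow variable is the scale of the spectrum.

\section{Linearization.}

To look at about $K\ge1$ levels, put
\[
y_i=\frac{x_i}{K^2},\qquad \rho=\frac1K\sum_i\delta_{y_i},\qquad \sigma(dy)=\frac{dy}{\pi\sqrt y}.
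\]
For a vector $v$ write $\rho[v]=K^{-1}\sum_iv_i$. A function $\psi$ is identified with the vector $(\psi(y_i))$, and products are taken componentwise. The \emph{mesoscopic limit} means any sequence with $K\to\infty$ and $K/N\to0$. Constants $C$ do not depend on $K$ or $N$. The symbols $\E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $P_N$.

In the variables $y$ the density is proportional to $e^{-\beta W}$, with the convex energy
\[
W=-\sum_{i<j}\log(y_j-y_i)-a\sum_i\log y_i+\epsilon\sum_iy_i,\qquad \epsilon=\frac{K^2}{2N}.
\]
Let $\partial_i=\partial/\partial y_i$ and $\nabla=(\partial_i)$. Let $\Lambda\ge0$ be the operator of the form
\[
\cE(g,h)=\frac1{\beta K}\E[\nabla g\cdot\nabla h],
\]
and write $\cE(h)=\cE(h,h)$ and $R=(1+\Lambda)^{-1}$. Then $e^{-s\Lambda}$ is the transition operator of $X^N$ at time $K^3s$.

Let $\varphi$ be smooth on $[0,\infty)$, with $\varphi(0)=0$ and bounded derivatives of every positive order. The vector field $T_\varphi=\sum_i\varphi(y_i)\partial_i$ is tangent to every face of the chamber $0<y_1<\dots<y_N$. Integration by parts gives the loop equation, as in \cite{Jo}:
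\begin{equation}\label{loop}
\E[T_\varphi h]=\E[S_\varphi h],\qquad S_\varphi=\beta T_\varphi W-\sum_i\varphi'(y_i).
\end{equation}
The function $S_\varphi$ is smooth up to the boundary. By \eqref{loop}, the linear statistic $\Theta_\varphi=\sum_i\int_0^{y_i}\varphi$ satisfies $\Lambda\Theta_\varphi=S_\varphi/(\beta K)$. Differentiating, we get
\begin{equation}\label{AK}
(\cA_K\varphi)_i:=\partial_i\Lambda\Theta_\varphi
=-\frac1K\Big(\sum_{j\ne i}\varphi[y_i,y_i,y_j]+a\,\varphi[y_i,y_i,0]+\frac{\varphi''(y_i)}\beta-\epsilon\varphi'(y_i)\Big),
\end{equation}
where $\varphi[x,x,y]=\big(\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\big)/(y-x)^2$.

The following equal time estimates are proved in Appendix \ref{appstatic}.

\begin{lemma}\label{static}
\begin{enumerate}
\item[(a)] For $1\le p<\infty$ we have $\|\rho[(1+y)^{-1}]\|_p\le C_p$. Also $\|\rho([0,r])\|_p\le C_p\sqrt r$ for $r\ge K^{-2}$, and $\E\rho([0,r])\le C\sqrt r$ for all $r>0$.
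\item[(b)] In the mesoscopic limit, $\rho[(y+r)^{-1}]\to r^{-1/2}$ in probability for each $r>0$. Consequently $(1+y)^{-1}\rho\to(1+y)^{-1}\sigma$ weakly, in probability.
\item[(c)] The level $x_1$ stochastically dominates an exponential variable of mean $2/\beta$, and has that law if $a=0$. For fixed $n$ and all $N\ge n$, $P_N(x_n>r)\le C_ne^{-r/C_n}$.
\end{enumerate}
\end{lemma}

Replacing $\rho$ by $\sigma$ in the leading term of \eqref{AK} gives the hydrodynamical operator
\[
\cA\varphi(x)=-\int\varphi[x,x,y]\,\sigma(dy).
\]
As in \cite{EC}, a cosine transform in $\sqrt y$ reduces it to the Airy equation. The formula $\varphi(v^2)=\int_0^\infty\hat\varphi(k)\cos kv\,dk$ defines a unitary map $\varphi\mapsto\hat\varphi$ from $L^2(\sigma)$ to $L^2(0,\infty)$. Let $\cC$ be the dense subspace of those $\varphi$ for which $\hat\varphi=\eta'$ with $\eta\in C_c^\infty(0,\infty)$. Such a $\varphi$ is smooth on $[0,\infty)$ and decays rapidly with all its derivatives. Moreover $\varphi(0)=0$ and $\varphi'(0)=\int k\eta\,dk$. Put
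\begin{equation}\label{cstar}
c_*=\frac{4\,(3/2)^{1/3}\,\Gamma(2/3)}{\Gamma(1/3)^2}=0.8639\ldots
\end{equation}

\begin{lemma}\label{airy}
The operator $\cA$ is nonnegative and essentially self-adjoint on $\cC\subset L^2(\sigma)$, and maps $\cC$ to smooth rapidly decaying functions. There is $U\in L^2(\sigma)$ with
\[
(U,(1+\cA)\varphi)_\sigma=\varphi'(0)\quad(\varphi\in\cC),\qquad \|U\|_\sigma^2=\tfrac23\Gamma(1/3)\,c_* .
\]
\end{lemma}

\begin{proof}
The integral $\frac2\pi\int_0^\infty\frac{\cos kv-\cos kw}{v^2-w^2}\,dw=-\frac{\sin kv}v$ gives
\[
\int\frac{\varphi(x)-\varphi(y)}{x-y}\,\sigma(dy)=\int_0^\infty\eta(k)\cos(k\sqrt x)\,dk .
\]
Applying $-d/dx$ yields $\widehat{\cA\varphi}(k)=\frac12\int_k^\infty k'\eta(k')\,dk'$. This is smooth, compactly supported and constant near $0$, which proves the mapping property. Also $(\varphi_1,\cA\varphi_2)_\sigma=\frac12\int k\eta_1\eta_2$, so $\cA$ is symmetric and nonnegative.

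For $\psi\in L^2(\sigma)$ and $\Psi(k)=\int_0^k\hat\psi$ we have
\[
(\psi,(1+\cA)\varphi)_\sigma=\int_0^\infty\big(\Psi'\eta'+\tfrac12k\Psi\eta\big)\,dk .
\]
If this vanishes for all $\eta$, then $\Psi''=k\Psi/2$ and $\Psi(0)=0$. Thus $|\Psi'|$ is nondecreasing, and it is square integrable, so $\psi=0$. Hence $(1+\cA)\cC$ is dense, which is essential self-adjointness.

The function $\Psi=2-2\Ai(2^{-1/3}k)/\Ai(0)$ vanishes at $0$ and solves $-\Psi''+k\Psi/2=k$. Take $\hat U=\Psi'$. Its norm follows from $\int_0^\infty(\Ai')^2=-\frac23\Ai(0)\Ai'(0)$ and $-\Ai'(0)/\Ai(0)=3^{1/3}\Gamma(2/3)/\Gamma(1/3)$.
\end{proof}

\section{Hard edge dynamics.}

Let $V$ be a potential on $[0,\infty)$ with Lipschitz derivative. It need not be convex or confining. In macroscopic units the levels $0\le z_1\le\dots\le z_N$ obey
\begin{equation}\label{macro}
dz_i=\sqrt{\frac2{\beta N}}\,dB_i+\Big(\frac1N\sum_{j\ne i}\frac1{z_i-z_j}+\frac a{Nz_i}-V'(z_i)\Big)d\tau+\delta_{i1}\,d\ell .
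\end{equation}
Convergence of processes will mean convergence in law of any finite number of levels, in the topology of locally uniform convergence in time.

\begin{theorem}\label{universal}
As $N\to\infty$, $X^N$ converges to a stationary process $X=(X_i(t))_{i\ge1,\,t\in\mathbb R}$, which depends only on $\beta$ and $a$.

Suppose the initial data of \eqref{macro} are independent of the noise, and that $N^{-1}\sum_i\delta_{z_i(0)}$ converges in probability, in the Wasserstein distance $W_2$, to a deterministic measure. Then the following hold.
\begin{enumerate}
\item[(i)] The empirical measure converges in probability in $W_2$, uniformly on bounded time intervals, to a deterministic $\mu_\tau$. The finite limit
\[
\pi D(\tau)=\lim_{r\downarrow0}\sqrt r\int\frac{\mu_\tau(dz)}{z+r}
\]
exists locally uniformly in $\tau>0$, and $D$ is continuous on $(0,\infty)$.
\item[(ii)] If $\tau>0$ and $D=D(\tau)>0$, then the process
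\[
(\pi DN)^2\,z_i\Big(\tau+\frac t{(\pi D)^4N^3}\Big)
\]
converges to $X$.
\item[(iii)] If $\tau>0$ and $D(\tau)=0$, then $N^2z_1(\tau)\to\infty$ in probability.
\end{enumerate}
\end{theorem}

A density $D/\sqrt z$ at the origin gives the value $D$ in (i). Part (i) is proved in Appendix \ref{apphydro}, where $\pi^2D^2/2$ is identified, at almost every time, with the pressure on the wall.

For the other assertions we drive different systems by the same noise. Such couplings and comparison principles are familiar from \cite{BEYY,Ts}. At a wall, a law of large numbers will be enough to order the lowest levels exactly.

Consider a sequence of solutions of \eqref{wall} and integers $K\to\infty$. Assume that the number of levels is $\gg K$ and that the solutions start at times $-t_0$ with $t_0\gg K^3$. We say that the sequence has \emph{strength} $p\ge0$ at scale $K$ if, for all $r,T>0$,
\begin{equation}\label{strength}
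\sup_{|t|\le TK^3}\Big|\sum_i\frac K{x_i(t)+rK^2}-\frac p{\sqrt r}\Big|\to0\ \text{ in probability},\qquad K\sup_{[0,TK^2]}|b|\to0 .
\end{equation}

\begin{lemma}\label{compare}
Let $x$ and $x'$ have strengths $p>p'\ge0$ at scale $K$, and let levels with the same index be driven by the same Brownian motion. Then, with probability tending to one, $x_i(t)\le x_i'(t)$ for all $i\le K$ and $|t|\le K^3$.
\end{lemma}

\begin{proof}
Put $A=(\pi/2p)^2$ and $A'=(\pi/2p')^2\in(A,\infty]$. By \eqref{strength} the rescaled empirical measures converge vaguely to $p\sigma$ and $p'\sigma$, uniformly in time. Hence $x_{\lfloor sK\rfloor}/K^2\to As^2$ and $x'_{\lfloor sK\rfloor}/K^2\to A's^2$ in probability, uniformly for $|t|\le TK^3$ and $s$ in compact subsets of $(0,\infty)$.

Fix an integer $s\ge2$ with $(A'-A)s^2>A$. There are $c,C>0$ with the following property. For any fixed $T$ and integer $M>2s$, with probability tending to one, we have for all $|t|\le TK^3$
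\begin{gather}
x_K\le2AK^2,\qquad x_j<x_j'\quad(K\le j\le MK),\label{ordered}\\
\sum_{sK<j\le2sK}\Big(\frac1{x_j'-x_K}-\frac1{x_j}\Big)\le-\frac{3c}K,\qquad
\sum_{j>MK}\frac1{x_j'-x_K}\le\frac C{MK}.\label{forces}
\end{gather}
For the last bound, note that $x_j'\ge AM^2K^2/2$ when $j>MK$. So $x_j'-x_K$ is at least a fixed multiple of $x_j'+M^2K^2$, and \eqref{strength} applies with $r=M^2$. Choose $M>C/c$.

The differences $e_i=x_i-x_i'$ are continuous and of bounded variation. So is $\bar e=\max_{i\le K}e_i$, and $d\bar e=de_i$ on $\{\bar e=e_i\}$. Suppose $\bar e=e_i>0$, so that $x_i'<x_i\le x_K$. By \eqref{ordered}, each $j\le MK$ with $j\ne i$ contributes to the drift of $e_i$ the amount
\begin{equation}\label{pair}
\frac1{x_i-x_j}-\frac1{x_i'-x_j'}=-\frac{e_i-e_j}{(x_i-x_j)(x_i'-x_j')}\le0 .
\end{equation}
By \eqref{forces}, the indices $sK<j\le2sK$ contribute at most $-3c/K$ in total, and the indices $j>MK$ at most $c/K$. The external forces contribute $o(1/K)$. The wall terms are nonpositive, since $x_i>x_i'\ge0$.

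Thus $\bar e$ decreases at rate at least $c/K$ while it is positive. At time $-TK^3$ it is at most $2AK^2$. Taking $T=2+2A/c$ finishes the proof.
\end{proof}

The calculation \eqref{pair}, with the maximum over all indices, also shows that two $N$-level solutions with the same noise and the same constant force stay ordered if they start ordered. Therefore
\begin{equation}\label{monotone}
R\text{ preserves functions that are nondecreasing in every level.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{universal}, given (i)]
Let $X^{N,p}$ be the stationary solution with $b=-p^2/2N$, where $p>0$. It has the law of $p^{-2}X^N(p^4\,\cdot)$. We first check that it has strength $p$ at every scale $1\ll K\ll N$.

At a single time this is Lemma \ref{static}(b). By the Lyons--Zheng decomposition \cite{LZ}, an increment of $h(X^{N,p})$ is half the difference of a forward and a backward martingale increment, each with bracket $2\beta^{-1}\int|\nabla_xh|^2dt$. For $h=\sum_iK/(x_i+rK^2)$ we have $|\nabla_xh|^2\le r^{-3}K^{-5}h$. By Doob's inequality, the oscillation of $h$ over $|t|\le TK^3$ is $O(1/K)$ in $L^2$. This proves \eqref{strength}. The same decomposition with $h=x_i$, together with Lemma \ref{static}(c), shows that $X_i^{N,p}$ is tight in $C(\mathbb R)$, uniformly for $\frac12\le p\le\frac32$.

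Now let $x$ be any sequence of strength $1$ at a scale $K\ll N$. Construct $X^{N,1}$ and $X^{N,1\pm\delta}$ from its Brownian motions and from independent equilibrium initial data. By Lemma \ref{compare}, with probability tending to one, both $x_i$ and $X_i^{N,1}$ lie between $X_i^{N,1+\delta}$ and $X_i^{N,1-\delta}$ for $|t|\le K^3$. With $\chi(x)=x/(1+x)$, the bounded variable
\[
\chi\big(X_i^{N,1-\delta}(t)\big)-\chi\big(X_i^{N,1+\delta}(t)\big)
\]
has mean $O(\delta)$ by scaling. It is nonnegative with probability tending to one, so its $L^1$ norm is $O(\delta)+o(1)$. Apply this on a finite grid of times, use tightness between the grid points, and let $\delta\to0$. We obtain
\begin{equation}\label{couple}
x_i-X_i^{N,1}\to0\quad\text{locally uniformly in time, in probability.}
\end{equation}
Take $x=X^{N'}$ with arbitrary $N'\ge N$, and $K=\lfloor\sqrt N\rfloor$. Then \eqref{couple} shows that the laws of $X^N$ form a Cauchy sequence. This defines $X$.

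For \eqref{macro}, put $g=(\pi D(\tau))^2$ in case (ii) and $g=1$ in case (iii). Then $x_i(t)=gN^2z_i(\tau+t/(g^2N^3))$ solves \eqref{wall} with $b(x)=-V'(x/(gN^2))/(gN)$. Let $m_\tau(r)=\int(z+r)^{-1}\mu_\tau(dz)$, and let $m^N_\tau$ be its empirical version. For $K=\delta N$,
\[
\sum_i\frac K{x_i(t)+rK^2}=\frac\delta g\,m^N_{\tau'}\Big(\frac{r\delta^2}g\Big),\qquad \tau'=\tau+\frac t{g^2N^3}.
\]
The difference $|m^N_{\tau'}(r)-m_{\tau'}(r)|$ is at most $r^{-2}$ times the $W_2$ distance between the two measures. If $\delta\to0$ slowly enough, (i) therefore shows that $x$ has strength $\pi D(\tau)/\sqrt g$.

In case (ii) the strength is $1$, and \eqref{couple} applies. In case (iii) it is $0$. Then $x_1(0)\ge X_1^{N,p}(0)$ with probability tending to one, for each $p>0$. Let $p\to0$ and use Lemma \ref{static}(c).
\end{proof}

\section{Hard edge correlations.}

Call an observable \emph{admissible} if it has the form
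\[
F(x)=F_\circ\Big(x_1,\dots,x_n,\sum_iQ_1(x_i),\dots,\sum_iQ_l(x_i)\Big).
\]
Here $F_\circ$ is $C^1$ with bounded gradient, and each $Q_j$ is $C^1$ with $Q_j(\infty)=0$ and $|Q_j'(x)|\le C(1+x)^{-2}$. Thus
\begin{equation}\label{gradient}
|\partial F/\partial x_i|\le C\big(\mathbf 1_{i\le n}+(1+x_i)^{-2}\big).
\end{equation}
Write $X^\infty=X$, let $P_\infty$ be the law of $X(0)$, and put
\[
\cD F=\sum_ix_i\frac{\partial F}{\partial x_i},\qquad \kappa(F)=\int\cD F\,dP_\infty,\qquad
C_N(F,G;t)=\Cov\big(F(X^N(0)),G(X^N(t))\big).
\]

\begin{theorem}\label{tail}
Let $F,G$ be admissible. Then $|C_N(F,G;t)|\le Ct^{-2/3}$ for all $t\ge1$ and all $N\le\infty$ for which $F,G$ are defined. If $t\to\infty$ and $t/N^3\to0$, the case $N=\infty$ included, then
\begin{equation}\label{main}
t^{2/3}\,C_N(F,G;t)\longrightarrow\frac{c_*}\beta\,\kappa(F)\,\kappa(G).
\end{equation}
\end{theorem}

We start with an approximation. Lemma \ref{static}(a) gives $\|\sum_{x_i>r}(1+x_i)^{-1}\|_p\le C_pr^{-1/2}$ for $r\ge1$, and bounds the moments of the number of levels below $r$. Hence $\sum_{i>m}(1+x_i)^{-1}\to0$ in $L^2$ as $m\to\infty$, uniformly in $N$. By Fatou's lemma this includes $N=\infty$.

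Both $F$ and $\cD F$ are continuous functions, of at most linear growth, of $x_1,\dots,x_n$ and of the sums $\sum_iQ_j(x_i)$ and $\sum_ix_iQ_j'(x_i)$. All these variables have bounded moments. Truncating the sums and using tightness, we can approximate $F$ and $\cD F$ arbitrarily well in $L^2(P_N)$ by $C_c^\infty$ functions of $x_1,\dots,x_m$, uniformly in $m\le N\le\infty$. In particular, by Theorem \ref{universal},
\begin{equation}\label{limits}
\E\,\cD F\to\kappa(F),\qquad C_N(F,G;t)\to C_\infty(F,G;t)\qquad(N\to\infty,\ t\text{ fixed}).
\end{equation}

Until the last paragraph of this section $N$ is finite. Write $\kappa=\kappa(F)$ and
\begin{equation}\label{deff}
f=KR(F-\E F),\qquad u=\nabla f .
\end{equation}
The plan is to show that the random vector $u$ approaches the deterministic profile $\kappa U(y_i)$. We bound $u$, identify its weak limit, and prove convergence of the energy $\cE(f)$.

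\begin{lemma}\label{apriori}
For $1\le p<\infty$, $K\ge1$ and $N\ge n$, we have $\E\rho[(1+y)|u|^p]\le C_p$. Moreover $\|\rho[u^2]\|_2\le C$.
\end{lemma}

\begin{proof}
We compare with monotone observables; see \cite{BG} for such comparisons in lattice models. First let $F$ be any $C^1$ function with $0\le\partial F/\partial x_i\le w(x_i)$, where $w\in C_c^\infty([0,\infty))$. Put
\[
A=\beta\int_0^\infty zw(z)\,dz,\qquad B=\E\,\cD F,\qquad \varphi(y)=\beta\int_0^\infty\min(K^2y,z)\,w(z)\,dz .
\]
The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi\le A$. Every term of \eqref{AK} therefore contributes a nonnegative amount, and
\[
(\cA_K\varphi)_i\ge-\frac{\varphi''(y_i)}{\beta K}=K^3w(x_i)\ge\partial_i(KF).
\]
So $KF$ and $(1+\Lambda)\Theta_\varphi-KF$ are nondecreasing. By \eqref{monotone}, so are $f$ and $\Theta_\varphi-f$. This gives $0\le u_i\le A$.

Next take $\varphi(y)=y$, for which $\cA_K\varphi=\epsilon/K$. The identity $\cE(f,(1+\Lambda)\Theta_\varphi)=\cE(KF,\Theta_\varphi)$ reads $\E\rho[u(y+\epsilon/K)]=B$. Hence $\E\rho[yu]\le B$. By Lemma \ref{static}(a), $\E\rho[u]\le B/r+CA\sqrt r$ for every $r>0$. Optimizing in $r$ gives
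\begin{equation}\label{piece}
\E\rho[(1+y)u^p]\le CA^{p-1}\big(B+A^{2/3}B^{1/3}\big).
\end{equation}

For admissible $F$, take a smooth partition of unity $(\omega_j)_{j\ge0}$ with $\omega_j$ supported where $2^{j-1}\le1+x\le2^{j+1}$. Define $F_j$ and $\tilde F_j$, vanishing at $x=0$, by
\[
\partial F_j/\partial x_i=\omega_j(x_i)(1+x_i)^{-2},\qquad \partial\tilde F_j/\partial x_i=\omega_j(x_i)\mathbf 1_{i\le n}.
\]
By Lemma \ref{static}, $F_j$ has $A\le C$ and $B\le C2^{-j/2}$, while $\tilde F_j$ has $A\le C4^j$ and $B\le C2^je^{-2^j/C}$. In both cases the $p$-th roots of the bounds \eqref{piece} are summable in $j$.

By \eqref{gradient}, the functions $C\sum_j(F_j+\tilde F_j)\pm F$ are nondecreasing, and the series converges in $L^2(P_N)$. By \eqref{monotone}, $|u|$ is at most $C$ times the sum of the vectors \eqref{deff} belonging to the $F_j$ and $\tilde F_j$. Minkowski's inequality proves the first assertion.

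For the second, use
\[
\rho[u^2]\le\rho[(1+y)|u|^5]^{2/5}\,\rho[(1+y)^{-2/3}]^{3/5}.
\]
The first factor is bounded in $L^{5/2}$. The second is bounded in every $L^p$, by Lemma \ref{static}(a) and a dyadic decomposition.
\end{proof}

Let $\nu$ be the spectral measure defined by $C_N(F,F;t)=\int e^{-\omega t}\nu(d\omega)$, and put
\[
J(\lambda)=\int\frac\omega{(\lambda+\omega)^2}\,\nu(d\omega).
\]
For $\lambda=K^{-3}\le1$, Lemma \ref{apriori} gives
\begin{equation}\label{Jbound}
\lambda^{1/3}J(\lambda)=\cE(f)=\beta^{-1}\E\rho[u^2]\le C .
\end{equation}
The chamber is connected, so $\nu(\{0\})=0$. Therefore
\begin{equation}\label{integrated}
\int\frac\lambda{\lambda+\omega}\,\nu(d\omega)=\int_0^\lambda J(\lambda')\,d\lambda'\le C\lambda^{2/3}.
\end{equation}
Since $e^{-\omega t}\le(1+\omega t)^{-1}$, this proves the upper bound in Theorem \ref{tail}, by Cauchy--Schwarz and \eqref{limits}.

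It also gives $\|R(G-\E G)\|_2\le C/K$ for every admissible $G$. Apply this to the $C_c^\infty$ approximations of $\cD F$. Since $R$ is a contraction,
\begin{equation}\label{mixing}
\|R\,\cD F-\kappa\|_2\to0\quad\text{in the mesoscopic limit.}
\end{equation}

\begin{lemma}\label{equation}
For $\varphi\in\cC$, in the mesoscopic limit,
\[
\big\|\rho[u\varphi]+R\,\rho[u\,\cA\varphi]-\kappa\varphi'(0)\big\|_2\to0 .
\]
\end{lemma}

\begin{proof}
Write $T=T_\varphi$ and $S=S_\varphi$. For fixed $K$ and $N$, the function $S$ is bounded and has bounded gradient. The flow $\phi_s$ of $T$ preserves the chamber. It changes $P_N$ by a density $1+sS+O(s^2)$, with a uniform remainder.

Let $g$ be in the domain of $\Lambda$. Then $g\circ\phi_s$ is in the form domain, and a change of variables gives
\[
\frac d{ds}\Big|_{s=0}\cE(g\circ\phi_s)=\frac1{\beta K}\E\sum_i\big(2\varphi'(y_i)+S\big)(\partial_ig)^2 .
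\]
The curve $g\circ\phi_s$ has derivative $Tg$ in $L^2$ at $s=0$, and $g$ minimizes $h\mapsto\cE(h)-2\langle\Lambda g,h\rangle$. So the last display equals $2\langle\Lambda g,Tg\rangle$. This argument needs no second derivatives of $g$. By polarization, for $\xi$ in the domain of $\Lambda$,
\[
\langle\Lambda f,T\xi\rangle+\langle Tf,\Lambda\xi\rangle=\frac1{\beta K}\E\sum_i\big(2\varphi'(y_i)+S\big)u_i\,\partial_i\xi .
\]
Since $\nabla S=\beta K\cA_K\varphi$, the term containing $S$ equals $\langle\Lambda f,S\xi\rangle-K\langle\rho[u\,\cA_K\varphi],\xi\rangle$. The function $\Lambda f=K(F-\E F)-f$ is in the form domain, so \eqref{loop} gives
\[
\langle\Lambda f,S\xi-T\xi\rangle=\langle K\,TF-Tf,\xi\rangle .
\]
Substitute these identities, use $Tf=K\rho[u\varphi]$, and divide by $K$:
\[
\langle\rho[u\varphi],(1+\Lambda)\xi\rangle+\langle\rho[u\,\cA_K\varphi]-TF,\xi\rangle=\frac2{\beta K^2}\E\sum_i\varphi'(y_i)u_i\,\partial_i\xi .
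\]
Take $\xi=R\zeta$ with $\|\zeta\|_2\le1$, so that $\cE(\xi)\le1$. By \eqref{Jbound} the right side is $O(1/K)$. Hence
\begin{equation}\label{exact}
\big\|\rho[u\varphi]+R\,\rho[u\,\cA_K\varphi]-R\,TF\big\|_2\le C/K .
\end{equation}

We pass to the limit in the last two terms. Since $|\varphi(y)/y-\varphi'(0)|\le Cy/(1+y)$, \eqref{gradient} gives
\[
|TF-\varphi'(0)\cD F|\le CK^{-2}x_n^2+CK^{-1}\rho[(1+y)^{-1}].
\]
By Lemma \ref{static} and \eqref{mixing}, $R\,TF\to\kappa\varphi'(0)$ in $L^2$.

Next, $|\varphi[x,x,y]|\le C(1+x)^{-2}(1+y)^{-1}$. This follows from Taylor's formula if $|x-y|\le(1+x)/2$, and from the definition otherwise. By \eqref{AK},
\[
(\cA_K\varphi-\cA\varphi)_i=-\int\varphi[y_i,y_i,y]\,(\rho-\sigma)(dy)+O\Big(\frac1K+\frac KN\Big)(1+y_i)^{-2}.
\]
The $\rho$-integral of the square of the first term is a triple integral against $\rho\otimes(\rho-\sigma)^{\otimes2}$. Its kernel is continuous and bounded by $C$ times a product of three factors $(1+y)^{-1}$. Lemma \ref{static}(a,b) therefore gives $\rho[(\cA_K\varphi-\cA\varphi)^2]\to0$ in $L^2$. By Cauchy--Schwarz and Lemma \ref{apriori}, we may replace $\cA_K$ by $\cA$ in \eqref{exact}.
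\end{proof}

The equation in Lemma \ref{equation} still contains the $N$-body operator $R$. The next proof uses only that $0\le R\le1$ and that $R$ fixes constants.

\begin{lemma}\label{weak}
Let $\psi$ be piecewise continuous with $|\psi(y)|\le C/(1+y)$. In the mesoscopic limit, $\rho[u\psi]\to\kappa(U,\psi)_\sigma$ in $L^2$.
\end{lemma}

\begin{proof}
Put $\Delta(\psi)=\rho[u\psi]-\kappa(U,\psi)_\sigma$. By Cauchy--Schwarz and Lemmas \ref{static} and \ref{apriori},
\begin{equation}\label{continuous}
\limsup\|\Delta(\psi)\|_2\le C\|\psi\|_\sigma ,
\end{equation}
with $C$ independent of $\psi$. So $[\psi]:=\limsup\|R\Delta(\psi)\|_2$ extends to a continuous seminorm on $L^2(\sigma)$.

For $\varphi\in\cC$, Lemmas \ref{airy} and \ref{equation} give $\Delta(\varphi)+R\Delta(\cA\varphi)\to0$ in $L^2$. Hence $R\Delta((1+\cA)\varphi)=(R-1)\Delta(\varphi)+o(1)$, and
\begin{equation}\label{contract}
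[(1+\cA)\varphi]\le\limsup\|\Delta(\varphi)\|_2=[\cA\varphi].
\end{equation}
Let $\mathcal B=\cA(1+\cA)^{-1}$, using the self-adjoint closure of $\cA$. Since $(1+\cA)\cC$ is dense, \eqref{contract} gives $[\psi]\le[\mathcal B\psi]$ for all $\psi\in L^2(\sigma)$. The powers of $\mathcal B$ tend strongly to zero by the spectral theorem. So the seminorm vanishes identically. Now \eqref{contract} proves the lemma for $\psi\in\cC$, and \eqref{continuous} extends it to the stated class.
\end{proof}

Weak convergence would allow $u_i$ to oscillate from level to level. The repulsion prevents this. We use the Brascamp--Lieb inequality \cite{BL}: a probability density $e^{-H}$ on an open convex set, with $H\in C^2$ and $\Hess H>0$, satisfies $\Var h\le\int\nabla h\cdot(\Hess H)^{-1}\nabla h\;e^{-H}$. We apply it after conditioning on a Gaussian observation, a device used for log-concave measures in \cite{KP}.

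\begin{lemma}\label{energy}
In the mesoscopic limit, $\beta\cE(f)\to\kappa^2\|U\|_\sigma^2$.
\end{lemma}

\begin{proof}
For $\varphi\in\cC$ we have $\E\rho[u^2]\ge2\E\rho[u\varphi]-\E\rho[\varphi^2]$. Apply Lemmas \ref{static} and \ref{weak}, and let $\varphi\to\kappa U$. This proves the lower bound.

For the upper bound we first show that every $h$ in the form domain satisfies
\begin{equation}\label{BLmass}
\langle h,(1-R)h\rangle\le\frac1{\beta K}\E\big[\nabla h\cdot(1+K^{-1}\Hess W)^{-1}\nabla h\big].
\end{equation}
By density we may take $h$ bounded and Lipschitz. The left side is $\min_g\{\|h-g\|_2^2+\cE(g)\}$. Let $s=1/(\beta K)$, let $\zeta$ be an independent standard Gaussian vector, and put
\[
Y=y+\sqrt s\,\zeta,\qquad \tilde h(Y)=\E[h\mid Y],\qquad g(y)=\E_\zeta\tilde h(y+\sqrt s\,\zeta).
\]
Then $g$ is bounded and Lipschitz, and $\sqrt s\,\nabla g=\E_\zeta[\zeta\tilde h(Y)]$. Bessel's inequality for the orthonormal system $1,\zeta_1,\dots,\zeta_N$ gives
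\[
(g-h)^2+s|\nabla g|^2\le\E_\zeta\big(\tilde h(Y)-h(y)\big)^2 .
\]
So the left side of \eqref{BLmass} is at most $\E\Var(h\mid Y)$. Given $Y$, the density of $y$ is proportional to $\exp(-\beta W-\beta K|y-Y|^2/2)$. The Brascamp--Lieb inequality now proves \eqref{BLmass}.

Take $h=f-\Theta_\varphi$ with $\varphi\in\cC$, and $v=\nabla h=u-\varphi$. Divide $[0,L]$ into intervals $I$ of length $\delta$. For any vector $w$, with mean $\bar w_I$ over the levels in $I$,
\[
w\cdot K^{-1}(\Hess W)w\ge\frac1K\sum_{i<j}\frac{(w_i-w_j)^2}{(y_i-y_j)^2}\ge\sum_I\frac{\rho(I)}{\delta^2}\sum_{y_i\in I}(w_i-\bar w_I)^2 .
\]
Inverting this block diagonal bound in \eqref{BLmass}, and omitting empty intervals, we get
\[
\beta\langle h,(1-R)h\rangle\le\E\Big[\sum_I\frac{\rho[v\mathbf 1_I]^2}{\rho(I)}+\sum_I\frac{\rho[v^2\mathbf 1_I]}{1+\delta^{-2}\rho(I)}+\rho[v^2\mathbf 1_{y>L}]\Big].
\]
Each of the three terms is at most $\rho[v^2]$, which is bounded in $L^2$. Also $\rho(I)\to\sigma(I)\ge\delta/(\pi\sqrt L)$ in probability. By Lemma \ref{weak}, the expectation of the first term has a limit that is at most $\|\kappa U-\varphi\|_\sigma^2$. The second is asymptotically at most $C\delta\sqrt L$. The third is at most $C/L$, by Lemma \ref{apriori} and the decay of $\varphi$. Letting $\delta\to0$ and then $L\to\infty$ gives
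\begin{equation}\label{close}
\limsup\beta\langle h,(1-R)h\rangle\le\|\kappa U-\varphi\|_\sigma^2 .
\end{equation}

Let $\Pi$ be the spectral projection onto $\{\Lambda\le M\}$, with $M\ge1$ fixed. Then $\cE(\Pi h)\le(1+M)\langle h,(1-R)h\rangle$. For $\omega>M\lambda$ we have $(\lambda+\omega)^{-2}\le4(M\lambda+\omega)^{-2}$. With $\lambda=K^{-3}\le1/M$, \eqref{Jbound} therefore gives
\[
\cE((1-\Pi)f)\le4\lambda^{1/3}J(M\lambda)\le CM^{-1/3}.
\]
Write $f=\Pi\Theta_\varphi+\Pi h+(1-\Pi)f$. By \eqref{close},
\[
\limsup\sqrt{\beta\cE(f)}\le\|\varphi\|_\sigma+\sqrt{1+M}\,\|\kappa U-\varphi\|_\sigma+CM^{-1/6},
\]
where $C$ does not depend on $\varphi$. Let $\varphi\to\kappa U$, and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of \eqref{main}]
Put $c_1=\kappa^2\|U\|_\sigma^2/\beta$. Lemma \ref{energy} says that $\lambda^{1/3}J(\lambda)\to c_1$ whenever $\lambda\to0$ and $\lambda N^3\to\infty$. Let $c_t(s)=t^{2/3}C_N(F,F;ts)$. By \eqref{integrated}, and dominated convergence based on \eqref{Jbound}, for every $\theta>0$,
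\[
\theta\int_0^\infty e^{-\theta s}c_t(s)\,ds=\int_0^\theta t^{-1/3}J(\theta'/t)\,d\theta'\longrightarrow\tfrac32c_1\theta^{2/3}.
\]
The continuity theorem for Laplace transforms shows that $c_t(s)\,ds$ converges vaguely to $\frac{3c_1}{2\Gamma(1/3)}s^{-2/3}\,ds$. Each $c_t$ is nonincreasing, so the densities converge at every $s>0$. At $s=1$ the limit is $c_*\kappa^2/\beta$, by Lemma \ref{airy}.

By reversibility $C_N$ is symmetric in $F$ and $G$, so polarization gives \eqref{main} for finite $N$. For $N=\infty$, use \eqref{limits} to choose $N(t)\ge t$ with $|C_{N(t)}(F,G;t)-C_\infty(F,G;t)|\le1/t$.
\end{proof}

\section{Correlations of the lowest level and of $\frac1{1+x}$.}

For a single level, $\cD x_i=x_i$. Hence, for every $\beta>0$ and $a\ge0$,
\[
\Cov\big(X_i(0),X_j(t)\big)\sim\frac{c_*}\beta\,\E X_i(0)\,\E X_j(0)\;t^{-2/3}.
\]
At a purely reflecting wall, $a=0$, the lowest level is exponential with mean $2/\beta$ by Lemma \ref{static}(c). Its correlation coefficient then has the explicit tail
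\[
\frac{\Cov(X_1(0),X_1(t))}{\Var X_1(0)}\sim\frac{4\,(3/2)^{1/3}\,\Gamma(2/3)}{\beta\,\Gamma(1/3)^2}\;t^{-2/3}.
\]

Now take $\beta=2$ and $\alpha=2a$. The density of $X(0)$ is $\rho_1(x)=(J_\alpha^2-J_{\alpha-1}J_{\alpha+1})(2\sqrt x)$, where $J_\alpha$ is the Bessel function \cite{Fo}. Lommel's integral gives $(x\rho_1)'=J_\alpha(2\sqrt x)^2$. For an admissible linear statistic, therefore,
\[
\kappa\Big(\sum_iQ(x_i)\Big)=-\int_0^\infty Q(x)J_\alpha(2\sqrt x)^2\,dx .
\]
When tested against such functions $Q$, the exact density-density correlator of $X$ thus satisfies
\[
t^{2/3}\,\mathrm{Corr}(x,y,t)\longrightarrow\frac{c_*}2\,J_\alpha(2\sqrt x)^2\,J_\alpha(2\sqrt y)^2 .
\]

To compare with \cite{EC}, put $r=(\pi D)^2$. The stationary system with asymptotic density $D/\sqrt x$ and unit friction is $r^{-1}X(r^2\tau)$. Its Landauer conductance is $g(\tau)=\sum_ir/(r+X_i(r^2\tau))$. The integral
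\[
\int_0^\infty\frac{J_\alpha(2\sqrt x)^2}{x+r}\,dx=2I_\alpha(2\sqrt r)K_\alpha(2\sqrt r)
\]
evaluates $\kappa$ in terms of modified Bessel functions. Theorem \ref{tail} gives, as $\tau\to\infty$,
\[
\Cov\big(g(0),g(\tau)\big)\sim\big[4\pi D\,I_\alpha(2\pi D)K_\alpha(2\pi D)\big]^2\,\frac{C_{2/3}}{(D\tau)^{2/3}},\qquad
C_{2/3}=\frac{c_*}{8\pi^{2/3}}\approx0.050346 .
\]
The constant $C_{2/3}$ is the leading coefficient found in Section 4 of \cite{EC}. The bracket tends to $1$ as $D\to\infty$, when many levels contribute to $g$. So the hydrodynamical exponent is exact for every $D>0$, and the discreteness of the spectrum multiplies the amplitude by the squared bracket. For $a=0$ and $\pi D=1$ this factor is about $1.08$.

\appendix

\section{The hydrodynamical limit and its boundary behaviour.}\label{apphydro}

We prove Theorem \ref{universal}(i). The convergence follows the gradient flow approach to one-dimensional mean field limits; compare \cite{BO}. In this appendix norms and inner products are those of $L^2(0,1)$. Probability measures on $[0,\infty)$ are identified with their quantile functions $q$, so that $W_2$ is the $L^2$ distance. On the cone of nonnegative nondecreasing functions put
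\[
\Phi(q)=-\iint_{s<s'}\log\big(q(s')-q(s)\big)\,ds\,ds',
\]
and put $\Phi=\infty$ elsewhere. This functional is convex and lower semicontinuous. It is finite at $q(s)+\delta s$ for every $q$ in the cone and every $\delta>0$.

We use the following facts on gradient flows of semiconvex functionals \cite{Br,AGS}. The inclusion
\[
w_\tau:=-\dot q_\tau-V'(q_\tau)\in\partial\Phi(q_\tau)\quad\text{for a.e. }\tau
\]
has a unique continuous solution from each $q_0$ in the cone. The solution is locally Lipschitz on $(0,\infty)$. If $\Phi(q_0)<\infty$, it is absolutely continuous up to $\tau=0$. The distance between two solutions grows at most by a factor $e^{C\tau}$. We let $\mu_\tau$ be the solution started from the limiting initial measure.

\medskip\noindent\emph{Convergence.}
Let $q^N$ be the step function with values $z_1,\dots,z_N$. The singular drift in \eqref{macro} is minus the $L^2$ gradient, on step functions, of the convex function
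\[
\Phi_N(z)=-N^{-2}\sum_{i<j}\log(z_j-z_i)-aN^{-2}\sum_i\log z_i .
\]
Let $q_\tau$ be any solution with $\Phi(q_0)<\infty$. Let $\bar q$ be the step function obtained by averaging $q$ over each of the $N$ steps and adding $1/N$. Put $\tilde q(s)=q^N(s)+s/N$. Then
\begin{equation}\label{energies}
\Phi_N(\bar q)\le\Phi(q)+C\,\frac{\log N+\|q\|}N,\qquad
\Phi(\tilde q)\le\Phi_N(q^N)+C\,\frac{\log N+\|q^N\|}N .
\end{equation}
For pairs of distinct steps, the first inequality is Jensen's, and the second holds because $\tilde q$ has larger increments than $q^N$. The errors come from pairs within one step and from the wall terms, using $\log x\le x$.

Apply It\^o's formula to $e=\|q^N-\bar q\|^2$. The reflection term is nonpositive. Convexity gives
\begin{gather*}
\langle q^N-\bar q,-\nabla\Phi_N(q^N)\rangle\le\Phi_N(\bar q)-\Phi_N(q^N),\\
\langle q^N-\bar q,w\rangle\le\Phi(\tilde q)-\Phi(q)+\|w\|\big(\|\bar q-q\|+1/N\big).
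\end{gather*}
Add these and use \eqref{energies} and the Lipschitz bound on $V'$. Since $\|\bar q-q\|\to0$ uniformly on $[0,T]$, we obtain
\[
de\le\big(Ce+o(1)(1+\|w\|)\big)\,d\tau+dM,\qquad d\langle M\rangle\le CN^{-2}e\,d\tau,
\]
where $M$ is a local martingale and $\int_0^T\|w\|\,d\tau<\infty$.

Start $q$ from the limiting initial quantile function plus $\delta s$, so that $e(0)\le\delta^2+o(1)$ in probability. For small $\delta$, stopping at $e=1$ and applying the inequalities of Doob and Gronwall gives $\sup_{[0,T]}e\le C_T\delta^2+o(1)$ in probability. Let $\delta\to0$ and use the stability of the flow. This proves the convergence.

\medskip\noindent\emph{Boundary behaviour.}
Fix a compact interval of positive times. On it $\|w_\tau\|\le C$ almost everywhere. Let $\varphi(z)=z/(z+r)$ and $m_\tau(r)=\int_0^1(q_\tau+r)^{-1}ds$. For $|\theta|<r$ the function $q+\theta\varphi(q)$ stays in the cone, and
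\[
\Phi(q+\theta\varphi(q))-\Phi(q)=-\frac12\iint\log\Big(1+\frac{\theta r}{(q(s)+r)(q(s')+r)}\Big)\,ds\,ds' .
\]
Since $w\in\partial\Phi(q)$ and $\theta$ may have either sign, differentiation at $\theta=0$ gives
\[
r\,m_\tau(r)^2=-2\langle w,\varphi(q)\rangle=-2\int_0^1w\,ds+2r\langle w,(q+r)^{-1}\rangle .
\]
The first equality shows that $rm_\tau(r)^2\le C$. Consequently $r\|(q+r)^{-1}\|\le(rm_\tau(r))^{1/2}\le Cr^{1/4}$. The second equality now gives
\[
|r\,m_\tau(r)^2-r'm_\tau(r')^2|\le Cr^{1/4},\qquad 0<r'<r .
\]
This holds for almost every $\tau$ in the interval, and hence for every $\tau$ by continuity. So $rm_\tau(r)^2$ converges uniformly as $r\downarrow0$, and its limit $\pi^2D(\tau)^2$ is continuous. This completes the proof of (i).

The same identity gives, for almost every $\tau$,
\[
\tfrac12\pi^2D(\tau)^2=\frac d{d\tau}\int z\,\mu_\tau(dz)+\int V'\,d\mu_\tau .
\]
The right side is the force supplied by the wall.

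\section{Equal time estimates.}\label{appstatic}

We prove Lemma \ref{static}. Let $Z=Z_K=\rho[(1+y)^{-1}]$ and $\varphi(y)=y/(1+y)$. Direct calculation gives $|T_\varphi Z|\le Z$ and
\[
-\frac{2S_\varphi}{\beta K^2}=Z^2-1+\frac1K\Big(\Big(\frac2\beta-1\Big)\rho[(1+y)^{-2}]+2aZ\Big)+\frac KNZ .
\]
For $K\le N$, the loop equation \eqref{loop} with $h=Z^p$ yields $\E Z^{p+2}\le C_p\E(Z^p+Z^{p+1})$. So all moments of $Z$ are bounded. For $K>N$ we have $Z\le N/K<1$. Moreover, for $r\ge K^{-2}$,
\begin{equation}\label{rescale}
\rho[(y+r)^{-1}]=r^{-1/2}Z_{K\sqrt r},\qquad \rho([0,r])\le2\sqrt r\,Z_{K\sqrt r}.
\end{equation}
This proves (a), apart from the bound on the mean for $r<K^{-2}$.

Taking $h=Z^2-1$ in \eqref{loop} gives $\E(Z^2-1)^2\le C(1/K+K/N)$. With \eqref{rescale} this proves the first part of (b). The function $r^{-1/2}$ is the Stieltjes transform of $\sigma$, so $\rho\to\sigma$ vaguely. The total mass of $(1+y)^{-1}\rho$ also converges, which gives the weak convergence.

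Given the differences $x_i-x_1$, the density of $x_1$ is $e^{-\beta x_1/2}$ times a nondecreasing function, which is constant if $a=0$. This proves the first part of (c). For $r<K^{-2}$, Cauchy--Schwarz then gives
\[
K\,\E\rho([0,r])\le\|\#\{i:x_i\le1\}\|_2\;P_N(x_1\le rK^2)^{1/2}\le CK\sqrt r,
\]
which completes (a).

Finally, $x_n$ is tight as $N$ varies. Otherwise we could choose $K\to\infty$ slowly along a subsequence so that $\rho([0,1])\le n/K$ with probability bounded below, contradicting (b). Choose $r_0$ with $P_N(x_n>r_0)\le\frac12$ for all $N\ge n$. The measure $P_N$ is log-concave, so $r\mapsto P_N(x_n>r)$ is log-concave by Pr\'ekopa's theorem on marginals (see \cite{BL}). It equals $1$ at $r=0$, and is therefore at most $2^{-r/r_0}$ for $r\ge r_0$. \qed

\end{document}
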